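# The Price of Eigencurve: Tight Bounds for Tuning Learning Rate Schedules on Quadratic Objectives with Unknown Hessian Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigencurve (Pan et al., 2022) is a learning rate schedule that makes the last iterate of SGD minimax optimal on quadratics with skewed Hessian spectra. It takes the eigenvalue histogram as input, and this histogram can cost far more than the training run. We determine how far this requirement can be reduced. Suppose a tuner makes $K$ Hessian-vector products, reads the losses of $m$ pilot runs, and keeps the best of $N$ candidate schedules. At condition number $\kappa$, the optimal tuner loses a factor

$$\Theta\left(1+\frac{\log_+\big(\kappa/(K+1)^2\big)}{1+m+\log N}\right)$$

against the Eigencurve guarantee. The lower bound allows randomized adaptive tuners, arbitrary real step sizes and arbitrarily accurate pilot losses. It holds on spectra where Eigencurve is minimax optimal. For nonincreasing histograms we prove a second tight bound, with the numerator replaced by its logarithm. Finally, a family of decaying schedules that matches Eigencurve on all spectra needs $\Omega(\log\kappa)$ hyperparameters, counted by pseudo-dimension.

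## 1 Introduction

The accuracy of the last iterate of stochastic gradient descent (SGD) depends on the learning rate schedule, even on quadratic objectives. Pan et al. (2022) showed how to fit the schedule to the Hessian $H$. If $s_i$ eigenvalues lie in the $i$-th dyadic bin, then $T$ steps of their Eigencurve schedule give excess risk at most of order

$$\mathcal E(H)=\frac{\sigma^2}{T}\,\ell(s)^2,\qquad \ell(s)=\sum_i\sqrt{s_i}. \tag{1.1}$$

For a skewed histogram in dimension $d$ we have $\ell(s)^2=O(d)$, and (1.1) is the minimax rate $d\sigma^2/T$.

The histogram is expensive. Pan et al. report one to two days for estimating it, against 20 to 90 minutes for training. They suggest two shortcuts, both supported by experiments: reuse the schedule of another model, or tune a simple family of schedules. One could also stop the estimation early, or fit the schedule to a few pilot runs. We ask how much of the guarantee (1.1) can survive such shortcuts. Our contributions are the following.

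1. We find, up to absolute constants, the optimal tradeoff between risk, Hessian-vector products, pilot runs and the number of candidate schedules (Theorems 1 and 3).
2. With a single resource, matching Eigencurve takes $\Theta(\sqrt\kappa)$ products, $\Theta(\log\kappa)$ pilot runs, or a grid of $\kappa^{\Theta(1)}$ schedules (Corollary 4).
3. For nonincreasing histograms the loss is exponentially smaller. One explicit schedule loses only $O(\log\log\kappa)$ on all of them, and this order is optimal (Corollaries 2 and 4).
4. No family of decaying schedules with pseudo-dimension $o(\log\kappa)$ matches Eigencurve, even if it is tuned with full knowledge of $H$ (Theorem 5).

**Problem Setup.** Let $f(w)=\frac12(w-w_*)^\top H(w-w_*)$ on $\mathbb R^d$, with $\mu\,\mathrm{Id}\preceq H\preceq L\,\mathrm{Id}$ and $\kappa=L/\mu=2^I$ for an integer $I\ge1$. Put $\mu_i=2^i\mu$. For $0\le i<I$, let $s_i$ count the eigenvalues in the bin $\mathcal R_i=[\mu_i,2\mu_i)$. The last bin also contains $L$.

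A schedule is any $\eta\in\mathbb R^T$, and SGD runs

$$w_t=w_{t-1}-\eta_t\big(\nabla f(w_{t-1})-n_t\big).$$

The $n_t$ are martingale differences with $\mathbb E[n_tn_t^\top]=\sigma^2H$ and $\sigma>0$. This is the equality case of the noise assumption of Pan et al. We assume $f(w_0)\le d\sigma^2$.

Let $e_j$ be the coordinates of $w_0-w_*$ in an eigenbasis of $H$. Unrolling the recursion gives the risk

$$R(\eta):=\mathbb Ef(w_T)=\frac12\sum_{j=1}^d\Big[\lambda_je_j^2P_\eta(\lambda_j)^2+\sigma^2V_\eta(\lambda_j)\Big], \tag{1.2}$$

$$P_\eta(\lambda)=\prod_t(1-\eta_t\lambda),\qquad V_\eta(\lambda)=\sum_t\eta_t^2\lambda^2\prod_{t'>t}(1-\eta_{t'}\lambda)^2 .$$

Write $r_\eta=P_\eta^2+V_\eta$. The start is *balanced* if $\lambda_je_j^2=\sigma^2$ for all $j$. In that case $R(\eta)=\frac{\sigma^2}2\sum_jr_\eta(\lambda_j)$.

Fix an accuracy $\epsilon\in(0,\frac12]$. A **$(K,m,N)$-tuner** is a randomized algorithm that knows $\mu,L,\sigma,d,T,\epsilon$. It may make the following queries, adaptively and in any order.

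- At most $K$ *products*: it chooses $v$ and receives $Hv$.
- At most $m$ *pilot runs*: it chooses a schedule $\eta'$ of any finite length and receives a number within $\epsilon R(\eta')$ of $R(\eta')$.

It then lists $N$ schedules $\eta^1,\dots,\eta^N\in\mathbb R^T$ and is credited with the best one. Its **price** is the supremum of $\mathbb E\min_lR(\eta^l)/\mathcal E(H)$ over all dimensions, instances and permitted pilot answers. We write

$$J=\max\Big\{0,\ \log_2\frac{\kappa}{(K+1)^2}\Big\},\qquad b=1+m+\log_2N .$$

The letters $c$ and $C$ denote positive absolute constants that may change between lines.

**Related Work.** Ge et al. (2019) bound the loss against the minimax rate by $O(\log T)$ for step decay, and by $O(\log\kappa)$ when $\mu$ is known. Wu et al. (2022) and Pan et al. (2022) prove lower bounds for particular schedules. More recently, Li et al. (2026) and Bordelon and Mori (2026) derive optimal schedules for power-law models with given exponents. Colomban et al. (2026) obtain exact asymptotics for warmup-stable-decay in such a model. Empirically, Luo et al. (2025) fit a loss model to a few runs and then optimize the schedule, and Naganuma et al. (2026) search over schedule families. We know of no earlier lower bound on the information needed to tune a schedule to an unknown spectrum.

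| Information used | Price | Source |
|---|---|---|
| $L$ (step decay) | $\Theta(\log T)$ | Ge et al.; Pan et al. |
| $\mu$ and $L$ | $O(\log\kappa)$ | Ge et al. |
| Full histogram | $O(1)$ | Pan et al. |
| $(K,m,N)$-tuner | $\Theta(1+J/b)$ | Theorems 1 and 3 |
| The same, nonincreasing histogram | $\Theta(1+\log(1+J)/b)$ | Theorems 1 and 3 |

*Table 1: Worst-case risk relative to (1.1), for large $T$.*

Several of our tools come from elsewhere. Random probes and polynomial filters are standard in spectral density estimation (Hutchinson, 1989; Lin et al., 2016). Our treatment of adaptive products follows the block Krylov reduction and moment matching argument of Chewi et al. (2023).

Pilot runs lead to an approximate support recovery problem. Reeves and Gastpar (2013) study its nonadaptive version. The adaptive lower bounds of Arias-Castro et al. (2013) and Price and Woodruff (2013) rely on noise, whereas we need a bound that is uniform as the noise vanishes. Our proof of it uses greedy column removal (Avron and Boutsidis, 2013) and ghost samples (Vapnik and Chervonenkis, 1971; Steinke and Zakynthinou, 2020).

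**Paper organization:** Section 2 reduces scheduling to allocating time among bins. Section 3 gives the tuner and the main results. Section 4 discusses their scope and Section 5 concludes. Longer proofs are in the appendices.

## 2 Motivation

A probability vector $p$ on the bins defines a schedule $\eta(p)$ as follows. Put $\Delta_i=\lceil p_iT/4\rceil$, and use the step size $1/L$ for the first $T-\sum_i\Delta_i$ steps. Then run phases $i=0,\dots,I-1$. Phase $i$ has $\Delta_i$ steps, and each of them raises $1/\eta_t$ by $\mu_i$.

This is Eigencurve with free phase lengths and a constant initial segment. The next bound is a variant of Lemma 1 of Pan et al. We use the convention $0/0=0$.

**Proposition 1.** *If $T\ge4\kappa I$, then*

$$R(\eta(p))\le\frac{5\sigma^2}{T}\sum_i\frac{s_i}{p_i}. \tag{2.1}$$

The Eigencurve allocation $p_i\propto\sqrt{s_i}$ gives $5\mathcal E(H)$. Conversely, every schedule implicitly makes such an allocation. Read the schedule backwards by setting $\gamma_j=\eta_{T+1-j}$ and $u_j=\gamma_1+\dots+\gamma_j$, and let

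$$T_i=\#\{1\le j\le T:\ \tfrac18\le\mu_iu_j<\tfrac14\}.$$

**Proposition 2.** *Every $\eta\in\mathbb R^T$ satisfies $\sum_iT_i\le T$ and $r_\eta(\mu_i)\ge1/(256(T_i+1))$. Hence, if $T\ge I$, the vector $p_i=(T_i+1)/(2T)$ satisfies*

$$\sum_ip_i\le1,\qquad r_\eta(\mu_i)\ge\frac{c}{Tp_i}\quad\text{for all }i. \tag{2.2}$$

**Remark 1.** Proposition 2 covers warm-up, restarts, steps longer than $2/L$ and negative steps.

**Main Intuition.** A tuner has to find out which bins deserve time. Polynomials of degree $K$ resolve eigenvalues down to about $L/K^2$, so about $J$ bins remain hidden from the products. The tuner can split these into $b$ groups and learn the group totals, with one pilot run or $O(1)$ bits of the list index per group. Spreading time evenly within each group then costs a factor $J/b$.

For the converse, we plant a constant multiple of $b$ clusters of eigenvalues in random hidden bins. We mask them from the products by matching moments. A pilot loss is then a linear measurement of the cluster sizes. Because those sizes are random, even very precise measurements cannot confine half of the clusters to a small set of bins.

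## 3 Step Scheduling with Limited Spectral Information

Put $\nu_i=\lfloor\sqrt{L/(2\mu_i)}\rfloor\ge1$. Call bin $i$ *visible* if $6\nu_i\le K$, and *hidden* otherwise. The hidden bins are $0,\dots,I_0-1$ for some $I_0\le J+6$. Our tuner has three parts.

1. It estimates the visible counts from three Gaussian probe vectors. It allocates time to the visible bins in proportion to the square roots of the estimates.
2. It splits the hidden bins into groups. It either measures each group with one pilot run, or lists all coarse allocations among the groups.
3. It averages the visible and hidden allocations and returns the corresponding schedules $\eta(p)$.

Appendix C.1 gives the details. The pilot runs are nonadaptive and have length $O(\kappa I^4)$, whatever the value of $T$.

### 3.1 Theoretical Analysis

**Theorem 1.** *Let $T\ge4\kappa I$. For all $K,m\ge0$ and $N\ge1$, there is a $(K,m,N)$-tuner such that on every instance*

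$$\mathbb E\min_lR(\eta^l)\le C\Big(1+\frac Jb\Big)\mathcal E(H).$$

*There is also a tuner that achieves this bound with $\log(1+J)$ in place of $J$ on every instance with $s_0\ge s_1\ge\dots\ge s_{I-1}$.*

Nonincreasing histograms include the power laws in Corollary 2 of Pan et al. When no queries are allowed, a simple allocation attains the second bound.

**Corollary 2.** *Let $T\ge4\kappa I$ and $p_i\propto1/(i+1)$. For every nonincreasing histogram,*

$$R(\eta(p))\le5(1+\ln I)\,\mathcal E(H).$$

Indeed, monotonicity gives $(i+1)\sqrt{s_i}\le\ell(s)$. Hence $\sum_i(i+1)s_i\le\ell(s)^2$, and (2.1) applies.

Our main result is that neither bound in Theorem 1 can be improved.

**Theorem 3.** *Let $T\ge I$ and $\epsilon\in(0,\frac12]$. For every $(K,m,N)$-tuner there are an instance and permitted pilot answers such that*

$$\mathcal E(H)\le C\,\frac{d\sigma^2}T\qquad\text{and}\qquad \mathbb E\min_lR(\eta^l)\ge c\Big(1+\frac Jb\Big)\frac{d\sigma^2}T .$$

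*With $\log(1+J)$ in place of $J$, the histogram can be taken nonincreasing. The constants do not depend on $\epsilon$.*

The proof is in Appendix C.2. Together the two theorems determine the price.

**Corollary 4.** *For $T\ge4\kappa I$, the optimal price is $\Theta(1+J/b)$ over all spectra and $\Theta(1+\log(1+J)/b)$ over nonincreasing histograms. In particular, over all spectra, bounded price is achievable:*

- *with products alone if and only if $K=\Omega(\sqrt\kappa)$;*
- *with pilot runs alone if and only if $m=\Omega(\log\kappa)$;*
- *with a list alone if and only if $N=\kappa^{\Omega(1)}$.*

**Remark 2.** Over all spectra, $\kappa^{0.49}$ products improve the optimal price by only a constant factor compared with using none. Measuring pilot losses to any fixed number of digits also gains only a constant factor over $\epsilon=\frac12$.

We next consider families with continuous hyperparameters. The *pseudo-dimension* of a family of schedules is the largest $D$ for which there are times $t_1,\dots,t_D$ and thresholds $h_1,\dots,h_D$ such that the family realizes all $2^D$ patterns $(\mathbf 1[\eta_{t_a}\ge h_a])_{a\le D}$. It is at most $D$ if $\eta$ or $\log\eta$ ranges over a $D$-dimensional linear space. It is at most $\log_2N$ for a list of $N$ schedules.

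**Theorem 5.** *Let $T\ge I$ and $1\le D\le I$. Let $\mathcal F$ be a family of nonnegative, nonincreasing schedules of length $T$ with pseudo-dimension at most $D$. There is an instance with $\mathcal E(H)\le Cd\sigma^2/T$ and*

$$\inf_{\eta\in\mathcal F}R(\eta)\ge c\,\frac{I}{D\log(2I/D)}\cdot\frac{d\sigma^2}T .$$

The proof is in Appendix C.3. Bounded price therefore requires $D=\Omega(\log\kappa)$. This order also suffices: for $K=m=0$ and $N=\kappa$, the tuner of Theorem 1 returns a fixed list of nonincreasing schedules with bounded price.

## 4 Discussion

**Cost of Spectrum Estimation.** The condition numbers reported by Pan et al. have square roots between roughly 600 and 2600, and they use 3000 to 5000 Lanczos iterations. Theorem 3 shows that order $\sqrt\kappa$ is unavoidable in the worst case for any method based on products alone. The memory bottleneck they report is avoidable. Our estimates are combinations of Chebyshev moments of three probes, so they need only $O(1)$ stored vectors.

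**Reusing a Schedule.** Pan et al. observe that a schedule computed for one network works well for others. Skewness alone cannot guarantee this, since all our hard instances are skewed. Monotonicity of the histogram does allow a single schedule to be reused, at the optimal cost $\Theta(\log\log\kappa)$.

**Limitations.** We make no experimental claims. The constants in the lower bounds are small and unoptimized, so these bounds describe scaling only. The hard instances have large dimension, depending on $\kappa$, $\epsilon$ and the budgets. Some such condition is needed, because $d$ products reveal $H$. Each loss read from a pilot run counts as one query, and the tuner does not see that run's gradients or iterates.

## 5 Conclusion

We determined how much spectral information is needed to retain the Eigencurve guarantee on quadratic objectives. Products remove about $2\log_2K$ of the $\log_2\kappa$ unknown scales. Pilot runs and candidate lists divide the remaining loss by $1+m+\log N$. No adaptive combination does better by more than a constant factor, and no low-dimensional family of decaying schedules avoids an unbounded loss.

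## A Proofs for Section 2

**Proof of Proposition 1.** Fix an eigenvalue $\lambda\in\mathcal R_i$. We may assume $p_i>0$. Put $\alpha_t=1/\eta_t$ and $\alpha_0=L$. The variance factor satisfies $V_0=0$ and

$$V_t=(1-\lambda/\alpha_t)^2V_{t-1}+\lambda^2/\alpha_t^2 .$$

Until phase $i$ ends, $\alpha_t-\alpha_{t-1}\le\lambda$, so $0\le1-\lambda/\alpha_t\le\alpha_{t-1}/\alpha_t$. Thus $V_{t-1}\le\lambda/\alpha_{t-1}$ implies

$$V_t\le(1-\lambda/\alpha_t)\lambda/\alpha_t+\lambda^2/\alpha_t^2=\lambda/\alpha_t .$$

At every later step, $V_t\le(1-\lambda\eta_t)V_{t-1}+(\lambda\eta_t)^2\le\max(V_{t-1},\lambda\eta_t)$. Therefore

$$V_T\le\frac{\lambda}{\mu_i\Delta_i}\le\frac8{p_iT}.$$

Since $\sum_i\Delta_i\le T/4+I\le T/2$, the initial segment gives $P_\eta(\lambda)^2\le e^{-T/\kappa}$. This is at most $1/T$, because $T/\kappa\ge2\ln\kappa$ and $\ln x\le x/2$. The bias in (1.2) is thus at most $d\sigma^2/T\le(\sigma^2/T)\sum_is_i/p_i$. Adding the variance proves (2.1). ∎

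**Proof of Proposition 2.** The intervals $[1/(8\mu_i),1/(4\mu_i))$ are disjoint, so $\sum_iT_i\le T$. Fix $i$, and put $x_j=\mu_i\gamma_j$ and $P_j=\prod_{l\le j}(1-x_l)$. Then

$$r:=r_\eta(\mu_i)=P_T^2+\sum_{j=1}^Tx_j^2P_{j-1}^2. \tag{A.1}$$

We may assume $r<1/256$. Then there is a first index $\tau$ with $|P_\tau|<1/2$, and $\sum_{j\le\tau}x_j^2\le4r<1/64$. Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/8$, we obtain

$$\mu_iu_\tau\ge\ln2-1/64>1/4 .$$

Let $j_2\le\tau$ be the first index with $\mu_iu_{j_2}\ge1/4$. Let $j_1$ be the last index before $j_2$ with $\mu_iu_{j_1}<1/8$, where $u_0=0$. Every index strictly between them is counted by $T_i$. By Cauchy–Schwarz,

$$\frac1{64}\le\Big(\sum_{j_1<j\le j_2}x_j\Big)^2\le(T_i+1)\,4r .\qquad∎$$

## B Preliminaries

### B.1 Adaptive Linear Measurements

Let $\mathcal U$ be a union of $k$ disjoint, nonempty finite blocks of equal size. For $a=1,\dots,k$, draw a position $\theta_a$ uniformly from block $a$. Draw amplitudes $x_a$ and noises $\xi_t$ uniformly from $[1,2]$. All draws are independent.

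In round $t=1,\dots,m$, an algorithm adaptively chooses $\phi_t:\mathcal U\to\mathbb R$ and any $\tau_t>0$. It observes

$$y_t=\sum_{a=1}^kx_a\phi_t(\theta_a)+\tau_t\xi_t. \tag{B.1}$$

It then outputs sets $A_1,\dots,A_N\subseteq\mathcal U$. A set *succeeds* if it contains at least $k/2$ of the positions.

**Lemma 1.** *There is an absolute integer $M$ with the following property. If $1\le m\le k/8$, $N\le2^k$, and always $|A_l|\le|\mathcal U|/(2M)$, then the probability that some $A_l$ succeeds is at most $1/4$.*

*Proof.* Fix the algorithm's randomness. Extend the algorithm to all transcripts $y\in\mathbb R^m$, keeping the size constraint.

*Step 1: Gaussian amplitudes.* The uniform density on $[1,2]$ is at most $\sqrt{2\pi}e^2<19$ times the standard Gaussian density. At the cost of a factor $19^{2k}$ in probability, we may therefore take all $x_a$ and $\xi_t$ to be standard Gaussian.

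*Step 2: every transcript is explained by $2m$ positions.* For $S\subseteq\mathcal U$, let $\psi_{S,v}$ be the density of the transcript when the set of positions is $S$ and all amplitudes and noises are independent $\mathcal N(0,v)$. A fixed $y$ determines all the queries, and hence the matrix

$$\Phi_S=\big[(\phi_t(i))_{t\le m,\,i\in S}\ \ \operatorname{diag}(\tau_1,\dots,\tau_m)\big].$$

Given the amplitudes, the chain rule yields the same density at $y$ as for the nonadaptive design $\Phi_S$. Integrating over the amplitudes,

$$\psi_{S,v}(y)=\frac{\exp\big(-\frac1{2v}\min\{\|z\|^2:\Phi_Sz=y\}\big)}{(2\pi v)^{m/2}\det(\Phi_S\Phi_S^\top)^{1/2}} . \tag{B.2}$$

Write $\theta=\{\theta_1,\dots,\theta_k\}$. Suppose $z$ is the least-norm solution that uses a given set of $n>2m$ columns of $\Phi_\theta$. Let $\Pi$ be the orthogonal projection onto the kernel of this submatrix. Then $\Pi z=0$ and $\operatorname{tr}\Pi\ge n-m$. So some index $i$ has $\Pi_{ii}>0$ and $z_i^2/\Pi_{ii}\le\|z\|^2/(n-m)$.

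Subtract $z_i/\Pi_{ii}$ times the $i$-th column of $\Pi$ from $z$. The result is a solution that vanishes at $i$, with squared norm

$$\|z\|^2+\frac{z_i^2}{\Pi_{ii}}\le\frac{n-m+1}{n-m}\|z\|^2 .$$

Repeat this for $n=k+m,\dots,2m+1$. The factors multiply to $(k+1)/(m+1)\le k/m$.

Set $v=k/m$. We have found $S\subseteq\theta$ with $|S|\le2m$ for which the minimum in (B.2) is at most $v$ times the minimum for $\theta$. Also $\Phi_S\Phi_S^\top\preceq\Phi_\theta\Phi_\theta^\top$. Since $v^{m/2}\le2^k$,

$$\psi_{\theta,1}(y)\le2^k\max_{S\subseteq\theta,\ |S|\le2m}\psi_{S,v}(y). \tag{B.3}$$

*Step 3: ghost positions.* Generate $\theta_a$ by drawing $M$ independent uniform candidates from block $a$ and then selecting one with a uniform index $\iota_a\in\{1,\dots,M\}$. Call a set *thin* if it contains at most $2k$ candidates, counted with multiplicity.

Given $(\iota,\theta,y)$, the unselected candidates are still uniform in their blocks. The expected number of them in $A_l$ is $(M-1)k|A_l|/|\mathcal U|\le k/2$. Apply Markov's inequality to the first successful set. It is thin with probability at least $1/2$, so

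$$\Pr(\text{some }A_l\text{ succeeds})\le2\Pr(\text{some thin }A_l\text{ succeeds}).$$

Now condition only on the candidates. At most $2^kM^{2m}$ sets consist of at most $2m$ candidates from distinct blocks. Sum $2^k\psi_{S,v}$ over these sets. By (B.3), we get a function $\bar\psi$ that dominates $\psi_{\theta,1}$ for every $\iota$ and has $\int\bar\psi\le4^kM^{2m}$.

Let a fixed thin set $A$ contain $c_a$ candidates from block $a$. By Markov's inequality and the AM–GM inequality,

$$\Pr_\iota(A\text{ succeeds})\le M^{-k/2}\,\mathbb E_\iota M^{|A\cap\theta|}\le M^{-k/2}\prod_a(1+c_a)\le3^kM^{-k/2}.$$

For each $y$, apply this to the thin sets among $A_1(y),\dots,A_N(y)$, and integrate against $\bar\psi$. The original success probability is at most

$$19^{2k}\cdot2\cdot4^kM^{2m}\cdot N3^kM^{-k/2}\le2\big(CM^{-1/4}\big)^k .$$

This is at most $1/4$ when $M$ is a large enough absolute constant. ∎

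### B.2 Hessian-Vector Products

Let $\rho$ be a finitely supported probability measure. A *$d$-dimensional realization* of $\rho$ is a random matrix $U\Lambda U^\top$. Here $U$ is Haar orthogonal, and $\Lambda$ is a diagonal matrix with entries in the support of $\rho$. Each atom $\lambda$ has a multiplicity $d_\lambda$ with $|d_\lambda-d\rho(\lambda)|\le1$.

The next lemma is a qualitative form of the argument of Chewi et al. (2023, Section 5). We include a proof.

**Lemma 2.** *Let $\rho$ and $\rho'$ have equal moments up to degree $4K$. As $d\to\infty$, the total variation distance between the transcripts of $K$ products with their realizations tends to zero, uniformly over randomized adaptive algorithms.*

*Proof.* Reveal $U$ lazily. Maintain subspaces $E,F$ and the restriction $U:E\to F$. Given the past, $U$ is uniform among the orthogonal extensions of this restriction. Answer the $t$-th query $v$ in two steps.

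1. If $v\notin F$, take its normalized component orthogonal to $F$. The preimage of this vector is uniform on the unit sphere of $E^\perp$. Generate it by projecting a fresh standard Gaussian vector $z_t$ onto $E^\perp$ and normalizing. Extend $E$ and $F$.
2. Put $g=\Lambda U^\top v$. If $g\notin E$, take its normalized component orthogonal to $E$, and draw its image uniformly from the unit sphere of $F^\perp$. Extend $E$ and $F$. In either case, return $Ug$.

After $t$ queries, $E\subseteq\operatorname{span}\{\Lambda^jz_a:j\le t,\ a\le t\}$. Store vectors of $E$ as formal combinations of these generators. The procedure then needs $\Lambda$ and the $z_a$ only through the Gram matrices

$$\mathcal G_j=(z_a^\top\Lambda^jz_{a'})_{a,a'\le K},\qquad0\le j\le2K .$$

It therefore suffices to compare the laws of these matrices under $\rho$ and $\rho'$.

We have $\mathcal G_j=\sum_\lambda\lambda^jW_\lambda$, where the $W_\lambda$ are independent $K\times K$ Wishart matrices with $d_\lambda$ degrees of freedom. We use the following fact (see Bubeck et al., 2016). For fixed $K$, if $W$ is Wishart with $n$ degrees of freedom and identity scale, then $(W-n\,\mathrm{Id})/\sqrt n$ converges in total variation to a symmetric Gaussian matrix $\Xi$. The entries of $\Xi$ are centered and independent up to symmetry, with variance 2 on the diagonal and 1 off it.

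Because $d_\lambda=d\rho(\lambda)+O(1)$, it follows that

$$\Big(d^{-1/2}\big(\mathcal G_j-d\textstyle\int\lambda^j\,d\rho\cdot\mathrm{Id}\big)\Big)_{j\le2K}\ \longrightarrow\ \Big(\sum_\lambda\lambda^j\sqrt{\rho(\lambda)}\,\Xi_\lambda\Big)_{j\le2K}$$

in total variation, with independent copies $\Xi_\lambda$. The centering and the covariance of the limit depend only on moments of degree at most $4K$. ∎

## C Proof of Theorems

### C.1 Proof of Theorem 1

Set $s_j=0$ for $j\ge I$, and define the smoothed histogram

$$\bar s_i=\sum_{h\in\mathbb Z}2^{-|h|}s_{\max(i-h,0)},\qquad0\le i<I .$$

It is nonincreasing whenever $s$ is. Moreover,

$$\bar s_i\ge\sum_j2^{-|i-j|}s_j,\qquad \ell(\bar s)\le\sum_h2^{-|h|/2}(1+|h|)\,\ell(s)\le C\ell(s). \tag{C.1}$$

We construct one allocation on the visible bins and one on the hidden bins, omitting either if its set of bins is empty. Averaging them at most doubles the cost $\sum_is_i/p_i$. By Proposition 1, it suffices to bound the two costs separately.

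**Visible bins.** Write $\lambda=L\sin^2\vartheta$ with $0<\vartheta\le\pi/2$, and let

$$F_\nu(\lambda)=\frac{\sin^4(\nu\vartheta)}{\nu^2\sin^2\vartheta}.$$

The function $\sin^2(\nu\vartheta)$ is a polynomial of degree $\nu$ in $\lambda$ that vanishes at zero. So $F_\nu$ is a polynomial of degree $2\nu-1$.

Put $z=\nu^2\lambda/L$. From $|\sin\nu\vartheta|\le\min(1,\nu\sin\vartheta)$ we get $0\le F_\nu\le\min(z,1/z)$. If $z\le1$, then $\nu\vartheta\le\pi/2$, and so $F_\nu\ge(2/\pi)^4z$. For $\nu=\nu_i$ and $\lambda\in\mathcal R_j$ we have $2^{j-i}/8\le z\le2^{j-i}$. Thus $F_{\nu_i}\le8\cdot2^{-|i-j|}$ on $\mathcal R_j$, and $F_{\nu_i}\ge c$ on $\mathcal R_i$.

Draw standard Gaussian vectors $z_1,z_2,z_3$. For each visible $i$, compute

$$\hat s_i=\sum_{a=1}^3z_a^\top F_{\nu_i}(H)z_a .$$

The Krylov vectors are shared between bins, so this takes at most $K$ products in total. We have $\mathbb E\hat s_i\le C\bar s_i$. If $s_i\ge1$, then $\hat s_i$ is at least $c$ times a $\chi^2_{3s_i}$ variable, so $\mathbb E\hat s_i^{-1}\le C/(3s_i-2)\le C/s_i$.

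Take $p_i\propto\sqrt{\hat s_i}$, or any allocation if all estimates vanish. By Cauchy–Schwarz and (C.1), with sums over visible bins,

$$\mathbb E\sum_i\frac{s_i}{p_i}\le\sum_{i:\,s_i>0}\sum_js_i\sqrt{\mathbb E\hat s_j\ \mathbb E\hat s_i^{-1}}\le C\ell(s)^2 . \tag{C.2}$$

**Hidden bins.** Partition the hidden bins into $Q$ cells.

- In the general case the cells are singletons, and $Q\le J+6$.
- In the nonincreasing case they are the nonempty sets $\{i<I_0:2^q-1\le i<2^{q+1}-1\}$, and $Q\le1+\log_2(J+7)$.

Let $\omega_i$ be the size of the cell containing $i$. In both cases,

$$\sum_{\text{cells }G}\Big(\sum_{i\in G}\omega_i\bar s_i\Big)^{1/2}\le2\ell(\bar s). \tag{C.3}$$

This is immediate for singletons. In the nonincreasing case, cell $0$ contributes $\sqrt{\bar s_0}$, and cell $q\ge1$ contributes at most $2^q\sqrt{\bar s_{2^q-1}}\le2\sum_{2^{q-1}\le i<2^q}\sqrt{\bar s_i}$.

Let $k=\min\{Q,\max(m,1+\lfloor\log_4N\rfloor)\}$. Merge the cells into $k$ nonempty groups, where group $g$ has $Q_g\le\lceil Q/k\rceil\le1+4Q/b$ cells. Put

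$$W_g=\sum_{i\in g}\omega_is_i,\qquad\bar W_g=\sum_{i\in g}\omega_i\bar s_i .$$

By (C.1) and (C.3), $\sum_g\sqrt{W_g}\le\sum_g\sqrt{\bar W_g}\le C\ell(s)$.

A probability vector $v$ on the groups defines the allocation $p_i=v_g/(Q_g\omega_i)$ for $i\in g$. Its cost is at most $(1+4Q/b)\sum_gW_g/v_g$. It remains to find $v$ with

$$\sum_gW_g/v_g\le C\ell(s)^2. \tag{C.4}$$

*Case 1: $k\le1+\lfloor\log_4N\rfloor$.* List all probability vectors whose entries are positive multiples of $1/(2k)$. There are $\binom{2k-1}{k-1}\le4^{k-1}\le N$ of them. If all $W_g$ vanish, (C.4) is trivial. Otherwise let $v^*$ be the probability vector with $v_g^*\propto\sqrt{W_g}$. Since $\sum_g(\lfloor kv_g^*\rfloor+1)\le2k$, some listed vector satisfies $v\ge v^*/2$. This gives (C.4).

*Case 2: $k\le m$.* We make one pilot run for each group $g$. Set $n=2\kappa I$. Put $a_i=\omega_i$ for $i\in g$, and $a_i=I^{-2}$ for all other bins.

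The run begins with $\lceil nI^2\ln(nI^2)\rceil$ steps of size $1/(\mu nI^2)$. Then, for $i=0,\dots,I-1$, stage $i$ takes $m_i=\lceil n/a_i\rceil$ steps of size $1/(\mu_im_i)$. The total length is $O(\kappa I^4)$, and every step size is at most $1/(2L)$.

The initial segment makes $P(\lambda)^2\le1/(nI^2)$. After the damping by stage $0$, its contribution to $V(\lambda)$ is at most $(\lambda/\mu)e^{-2\lambda/\mu}/(nI^2)\le1/(nI^2)$.

After any step of stage $i$, the remaining step sizes sum to a number in $[1/\mu_i-2/L,\ 2/\mu_i]$. Recall that $e^{-2x}\le1-x\le e^{-x}$ on $[0,\frac12]$. With $z=\lambda/\mu_i$, the contribution of stage $i$ to $V(\lambda)$ therefore lies between $z^2e^{-8z}/m_i$ and $z^2e^{4-2z}/m_i$. This is at least $ca_i/n$ on $\mathcal R_i$, and at most $C2^{-|i-j|}a_i/n$ on $\mathcal R_j$.

Let $Y_g>0$ be the reported loss multiplied by $n/\sigma^2$. By (1.2) and $\epsilon\le\frac12$,

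$$cW_g\le Y_g\le C(\bar W_g+d/I^2).$$

Take $v_g\propto\sqrt{Y_g}$. Since $k\le I$ and $\sqrt d\le\ell(s)$,

$$\sum_g\frac{W_g}{v_g}\le C\Big(\sum_g\sqrt{Y_g}\Big)^2\le C\Big(\ell(s)+\frac{k\sqrt d}I\Big)^2\le C\ell(s)^2 .$$

So (C.4) holds in both cases. Together with (C.2) and the bounds on $Q$, this proves the theorem. ∎

### C.2 Proof of Theorem 3

In the notation of (A.1), telescoping gives $P_T+\sum_jx_jP_{j-1}=1$. By Cauchy–Schwarz, every schedule of length $T'$ has

$$r_\eta(\mu)\ge1/(T'+1)>0. \tag{C.5}$$

So $H=\mu\,\mathrm{Id}$ with a balanced start has $R(\eta)\ge d\sigma^2/(4T)$ and $\mathcal E(H)=d\sigma^2/T$. This proves the theorem whenever the claimed factor is bounded by an absolute constant. We may therefore assume $J\ge9$. Put

$$I_1=\lfloor(J-5)/2\rfloor\ge2,\qquad k=8(1+m+\lceil\log_2N\rceil)\le16b .$$

For a nonnegative measure $\rho$, write $\ell(\rho)=\sum_i\sqrt{\rho(\mathcal R_i)}$.

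**Step 1: clusters.** We define measures $\chi_q$ and disjoint sets of bins $G_q$, for $0\le q<Q$.

- In the general case, let $Q=I_1$, $\chi_q=\delta_{\mu_q}$ and $G_q=\{q\}$.
- In the nonincreasing case, let $Q=\lfloor\log_2I_1\rfloor$, $\chi_q=4^{-q}\sum_{i<2^{q+1}}\delta_{\mu_i}$ and $G_q=\{i:2^q\le i<2^{q+1}\}$.

Then $Q\ge cJ$ in the first case and $Q\ge c\log(1+J)$ in the second. So we may assume $Q\ge k$, and it suffices to prove a lower bound of $c(Q/k)\,d\sigma^2/T$.

Each $\chi_q$ is supported on $\{\mu_i:i<I_1\}$, has mass at most 2, and has $\ell(\chi_q)\le2$. If $\eta$ and $p$ satisfy (2.2), then

$$\int r_\eta\,d\chi_q\ge\frac{c}{T\,p(G_q)},\qquad p(G_q)=\sum_{i\in G_q}p_i . \tag{C.6}$$

In the second case this uses $\sum_{i\in G_q}1/p_i\ge4^q/p(G_q)$.

**Step 2: matching moments.** Put $n=4(K+1)$ and $h=(L-\mu)/n^2$. Then $h/\mu\ge2^{J-5}$, so the clusters are supported in $[\mu,\sqrt{\mu h}]$. Let $l_0,\dots,l_n$ be the Lagrange basis polynomials for the nodes $a_j=\mu+hj^2\in[\mu,L]$.

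For $\lambda\in[\mu,\sqrt{\mu h}]$, put $z=(\lambda-\mu)/h$, so that $0\le z\le\sqrt{\mu/h}\le1$. Then $|l_0(\lambda)|=\prod_{i=1}^n(1-z/i^2)\le1=:\beta_0$. For $j\ge1$,

$$|l_j(\lambda)|\le\frac z{j^2}\prod_{\substack{1\le i\le n\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac z{j^2}\cdot\frac{2(n!)^2}{(n-j)!\,(n+j)!}\le\frac{2\sqrt{\mu/h}}{j^2}=:\beta_j .$$

A node $a_j\in\mathcal R_i$ with $j\ge1$ has $j\ge\sqrt{\mu_i/(2h)}$. Since $\sum_{j\ge j_0}j^{-2}\le2/j_0$ for integers $j_0\ge1$,

$$\sum_{j:\,a_j\in\mathcal R_i}\beta_j\le7\cdot2^{-i/2}. \tag{C.7}$$

By Lagrange interpolation, the signed measure

$$\zeta_q=\chi_q-\sum_{j=0}^n\Big(\int l_j\,d\chi_q\Big)\delta_{a_j}$$

integrates every polynomial of degree at most $n$ to zero.

**Step 3: the random instance.** Let $\mathcal U$ consist of the first $k\lfloor Q/k\rfloor\ge Q/2$ cluster indices, split into $k$ equal blocks. Draw $(\theta,x,\xi)$ as in Appendix B.1, and set

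$$\rho_0=25k^2\sum_{i<I}2^{-i/2}\delta_{\mu_i}+5k\sum_{j=0}^n\beta_j\delta_{a_j},\qquad\rho=\rho_0+\sum_{a=1}^kx_a\zeta_{\theta_a}.$$

The planted clusters have total mass at most $4k$. Hence

$$\rho=25k^2\sum_{i<I}2^{-i/2}\delta_{\mu_i}+\sum_{j=0}^n\beta_j'\delta_{a_j}+\sum_{a=1}^kx_a\chi_{\theta_a},\qquad k\beta_j\le\beta_j'\le9k\beta_j . \tag{C.8}$$

By (C.7), the middle term puts mass at most $63k\,2^{-i/2}$ in bin $i$. This has four consequences.

1. The measure $\rho$ is positive and has the same support as $\rho_0$. Its atom weights are bounded away from zero, uniformly in $(\theta,x)$.
2. The measures $\rho$ and $\rho_0$ have equal moments up to degree $n$. Their common mass $Z$ lies in $[25k^2,Ck^2]$.
3. We have $\ell(\rho)\le Ck$, by subadditivity of the square root.
4. In the nonincreasing case, the histogram of $\rho$ is strictly decreasing, with gaps bounded away from zero uniformly in $(\theta,x)$. This holds because each cluster is nonincreasing and $25k^2(1-2^{-1/2})>63k\,2^{-1/2}$ for $k\ge8$.

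Let $H$ be a $d$-dimensional realization of $\rho/Z$, with a balanced start. Let $d\to\infty$ with all other parameters fixed. By property 1, each multiplicity is $(1+o(1))\,d\rho(\lambda)/Z$, uniformly in $(\theta,x)$.

For large $d$, properties 2 and 3 give $\mathcal E(H)\le Cd\sigma^2/T$. Property 4 gives a nonincreasing histogram in the second case. Since $r_\eta\ge0$, we also have

$$R(\eta)=(1+o(1))\,\frac{d\sigma^2}{2Z}\int r_\eta\,d\rho, \tag{C.9}$$

uniformly over $(\theta,x)$ and over all schedules of all lengths.

**Step 4: the answers.** Answer the $t$-th pilot query $\eta'$ with

$$\frac{d\sigma^2}{2Z}\Big(\int r_{\eta'}\,d\rho+\tau_t\xi_t\Big),\qquad\tau_t=\frac\epsilon4\,r_{\eta'}(\mu).$$

Here $\tau_t>0$ by (C.5). Since $\rho(\mu)\ge1$, the added term is at most $\frac\epsilon2\int r_{\eta'}\,d\rho$. By (C.9), these answers are permitted for large $d$. Up to an affine map known to the tuner, each answer has the form (B.1) with $\phi_t(q)=\int r_{\eta'}\,d\zeta_q$.

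Condition on $(\theta,x,\xi)$. The pilot answers do not depend on the eigenvectors of $H$. So the tuner combined with these answers is an algorithm that makes $K$ products. By Lemma 2, we may answer the products from an independent realization of $\rho_0/Z$, at a cost of $o(1)$ in total variation. By bounded convergence, the cost is still $o(1)$ after averaging over $(\theta,x,\xi)$.

After this replacement, the products only supply private randomness. The tuner is then an algorithm of the kind covered by Lemma 1. We pad it to exactly $m+1\le k/8$ measurements.

**Step 5: the risk.** Let $p^l$ be the vector that Proposition 2 assigns to $\eta^l$, and put

$$A_l=\{q\in\mathcal U:\ p^l(G_q)\ge2M/|\mathcal U|\}.$$

The sets $G_q$ are disjoint, so $|A_l|\le|\mathcal U|/(2M)$. By Lemma 1 and Step 4, for large $d$ the following event has probability at least $1/2$: every $A_l$ misses at least $k/2$ of the planted indices.

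On this event, (C.6), (C.8) and (C.9) give, for every $l$,

$$R(\eta^l)\ge\frac{c\,d\sigma^2}{k^2}\cdot\frac k2\cdot\frac{|\mathcal U|}{2MT}\ge c\,\frac Qk\cdot\frac{d\sigma^2}T .$$

Take expectations. Some fixed value of $(\theta,x,\xi,U)$ attains at least the average. This value specifies the required instance and pilot answers. ∎

### C.3 Proof of Theorem 5

We show that there is a list of $N\le(7eI/D)^{2D}$ vectors $p$ such that every $\eta\in\mathcal F$ satisfies (2.2) with one of them. Step 5 above uses the listed schedules only through (2.2). Applied to these vectors with $K=m=0$, it gives one instance with $\mathcal E(H)\le Cd\sigma^2/T$ on which every $\eta\in\mathcal F$ has

$$R(\eta)\ge c\,\frac I{1+\log_2N}\cdot\frac{d\sigma^2}T .$$

This is the claimed bound.

**Rounding a schedule.** For $\eta\in\mathcal F$, the reversed sequence $\gamma$ is nonnegative and nondecreasing. Put $h=\lceil T/I\rceil\le2T/I$, and define levels $g_l=2^l/(16LT)$ for $0\le l\le2I+4$. The top level is at least $1/(\mu h)$.

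For $1\le j\le\lfloor T/h\rfloor$, let $\hat\gamma_j$ be the largest level not exceeding $\gamma_{jh}$, or zero if there is none. Define

$$\hat u_j=h\sum_{j'\le j}\hat\gamma_{j'},\qquad\hat T_i=\#\{j:\tfrac1{32}\le\mu_i\hat u_j<\tfrac14\},\qquad p_i=\frac{\hat T_i+2}{5I}.$$

There are at most $I$ indices $j$, and each is counted for at most three values of $i$. So $\sum_ip_i\le1$.

Suppose $jh$ and $(j+1)h$ are both counted by $T_i$. By monotonicity,

$$\frac1{8\mu_i}\le u_{jh}\le h\sum_{j'\le j}\gamma_{j'h}\le u_{(j+1)h}<\frac1{4\mu_i}.$$

Each $\gamma_{j'h}$ in this sum is therefore below the top level, so $\frac12(\gamma_{j'h}-g_0)\le\hat\gamma_{j'}\le\gamma_{j'h}$. Summing and using $jh\,g_0\le1/(16L)$ shows that $j$ is counted by $\hat T_i$.

The indices counted by $T_i$ form an interval, which contains at least $\lfloor T_i/h\rfloor$ multiples of $h$. Thus $\hat T_i\ge\lfloor T_i/h\rfloor-1$, and

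$$T_i+1\le h(\hat T_i+2)\le10Tp_i .$$

Proposition 2 now gives (2.2) for this $p$.

**Counting the vectors.** The vector $p$ is determined by the pattern $\{(j,l):\gamma_{jh}\ge g_l\}$. This pattern is a subset of a grid whose sides have length at most $7I$. By Pajor's lemma (Pajor, 1985), the number of sets in a finite set system is at most the number of sets that it shatters.

A shattered set has at most $D$ points. It cannot contain distinct points $(j,l)$ and $(j',l')$ with $j\le j'$ and $l\ge l'$, because every pattern that contains the first also contains the second. Its points therefore increase strictly in both coordinates, so it is determined by its two coordinate projections. The number of patterns is thus at most

$$\Big(\sum_{a\le D}\binom{7I}a\Big)^2\le(7eI/D)^{2D}.\qquad∎$$
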